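# Trading Computation for Unlabeled Data in High-Dimensional Regression with Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression with $n$ labeled and $N$ unlabeled observations from one population, a fraction $\varepsilon$ of which is arbitrary. The rest follows an $s$-sparse linear model in $\mathbb R^p$ with a well-conditioned sub-Gaussian design of unknown law. The minimax rate of this problem does not depend on $N$. We show that unlabeled data nevertheless help, because they substitute for computation. For fixed even $t$ and any $\ell\le s$, we give an estimator that runs in time $\{(n+N)p^{t\ell}\}^{O(1)}$. In units of the noise level, its error is at most
$$\sqrt{\frac{s\log p}{n}}+\varepsilon^{1-1/t}\Big\{1\vee\frac{s^t}{(n+N)\,\ell^{\,t-1}}\Big\}^{1/(2t)}$$
up to logarithmic factors, provided that this bound is small and $n$ is at least polylogarithmic. For $s\le p^{1/2-\gamma}$ and fixed $T$, we prove statistical query and low-degree lower bounds that match the second term, minimized over $t\le T$, unless that term is already within a factor $\varepsilon^{-1/T}$ of the minimax rate. Relative to these two restricted models of computation, unlabeled data can lower the label requirement from any fixed power of $s$ to order $s\log p$. In the same models, clean unlabeled data fail where contaminated unlabeled data succeed.

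**Key Words:** High dimensionality; Huber contamination; low-degree polynomials; safe estimation; semi-supervised learning; statistical-computational gap.

## 1 Introduction

A hospital database holds covariates for many patients, while validated outcomes exist for only a few. Deng, Ning, Zhao and Zhang (2020) asked when the unlabeled records improve the estimation of a sparse linear model. Their answer is statistical. If the regression function is nonlinear and can be learned, the error due to nonlinearity is governed by the pooled sample size, and only the noise is governed by the number of labels.

We consider another failure of the linear model, for which there is no regression function to learn: a small part of the population is arbitrary, in its covariates as well as its outcome. Let $(X_i,Y_i)$, $1\le i\le m=n+N$, be i.i.d. from
$$P=(1-\varepsilon)P_0+\varepsilon Q,\tag{1}$$
where $Q$ is unrestricted and $Y=X^T\theta^*+\xi$ under $P_0$. We observe every $X_i$, but $Y_i$ only for $i\le n$. The goal is to estimate the $s$-sparse vector $\theta^*\in\mathbb R^p$.

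Judged by minimax risk, the unlabeled data are worthless here (Proposition 1). However, the known minimax estimators take exponential time. Known polynomial-time estimators need about $s^2$ labels for error $\sqrt\varepsilon$, about $s^4$ labels for error $\varepsilon^{3/4}$, and so on. We show that this entire excess can be supplied by unlabeled data.

Our first contribution is a computational lower bound. It gives the cost of contamination as a function of $s$, $\varepsilon$, the pooled sample size and the computing budget. It holds for statistical query algorithms and low-degree tests when $s\le p^{1/2-\gamma}$, even if all $m$ labels are revealed. It is not a statement about all algorithms.

Our second and main contribution is an estimator that attains this bound up to a logarithmic factor, whenever the resulting error is a small multiple of the noise level. Apart from a polylogarithmic lower limit on $n$, the number of labels enters only through the term $\sqrt{s\log p/n}$, which is present without contamination. The result covers running times from polynomial to exhaustive search. It gives an exchange rate: at moment order $t$, enlarging the pool by a factor $k^{t-1}$ is worth as much as multiplying the exponent of $p$ in the running time by $k$.

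Our third contribution concerns the source of the unlabeled data. The lower bound persists when they come from the clean population $P_0$, so the gain comes from seeing the outliers. We also give a safe version of the estimator, which keeps its supervised guarantee whatever the unlabeled data are.

### 1.1 Related work

Statistical gains from unlabeled data under misspecification are studied by Chakrabortty and Cai (2018), Azriel et al. (2022), Deng et al. (2020) and Ying et al. (2026). Chen and Zhang (2023) obtain gains for single coefficients. Our starting point is an observation of Bellec et al. (2018) and Deng et al. (2020): the restricted eigenvalue condition need only hold on the pooled design. Computational benefits of unlabeled data appear in Azar and Nadler (2024) for sparse Gaussian mixtures, where the covariates are informative about the parameter. Kelner et al. (2023) use a known covariance to speed up ill-conditioned regression.

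For supervised regression under (1), Gao (2020) found the minimax rate by using regression depth. Polynomial-time sparse estimators go back to Balakrishnan et al. (2017), and Brennan and Bresler (2020) derived the $s^2$ barrier from a variant of the planted clique conjecture. Filtering the covariates and then minimizing the Huber loss is due to Pensia, Jog and Loh (2020), and to Sasai and Fujisawa (2022) in the sparse case.

The closest work is Liu and Novikov (2024). They obtain error $\varepsilon^{1-1/t}$ from about $s^t$ labeled observations, and they prove statistical query barriers at $s^2$ and $s^4$. Diakonikolas et al. (2022) treat higher orders for sparse means. To our knowledge, neither the reduction to $s\log p$ labels nor the trade-off with running time was previously known for this problem.

### 1.2 Organization of the paper

Section 2 states the lower bounds. Section 3 constructs the estimator and gives its rate. Section 4 treats unlabeled data from another population. Proofs and a short discussion are in the Supplementary Materials.

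### 1.3 Notations

Write $m=n+N$, $L=\log(pm)$ and $\delta_k=\sqrt{s\log p/k}$, and assume $p\ge3$. Let $z_+=z\vee0$ and $\psi_b(z)=(-b)\vee(z\wedge b)$. The Huber loss is $H_b(z)=\int_0^z\psi_b$. We write $\varphi$ for the standard normal density and $h_j$ for the Hermite polynomials orthonormal under it.

Throughout, $K\ge2$, $\kappa\in(0,1/2]$ and a failure probability $\alpha\in(0,1)$ are fixed. Unless stated otherwise, constants $c,C,C_1,\dots$ depend only on them.

## 2 Lower Bounds for Semi-Supervised Estimation

For $0<\varepsilon\le1/2$, let $\mathcal P_\varepsilon$ be the set of pairs $(P,\theta^*)$ for which (1) holds with the following assumption.

**Assumption 1.** Under $P_0$:

- **(A1)** $EX=0$, the smallest eigenvalue of $\mathrm{Cov}(X)$ is at least $\kappa$, and $(E|v^TX|^q)^{1/q}\le K\sqrt q\,\|v\|_2$ for all $v$ and all $q\ge1$.
- **(A2)** $Y=X^T\theta^*+\xi$, where $\|\theta^*\|_0\le s$, $\xi$ is independent of $X$, $E\xi=0$ and $E\xi^2\le\sigma^2$.

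The statistical benchmark is an adaptation of Gao (2020).

**Proposition 1.** *Let $s\le p/4$ and $r_0=\sqrt{s\log(ep/s)/n}+\varepsilon\le c$. Some supervised estimator has $\ell_2$ error at most $C\sigma r_0$ with probability at least $1-\alpha$, uniformly over $\mathcal P_\varepsilon$. For every $N$, every semi-supervised estimator has error at least $c\sigma r_0$ with probability at least $c$ at some member of $\mathcal P_\varepsilon$.*

We measure computation by an integer $1\le\ell\le s$, which corresponds to running time $p^{\Theta(\ell)}$. For even $t\ge2$, put
$$\Psi_t=\varepsilon^{1-1/t}\Big(1\vee\frac{s^t}{m\,\ell^{\,t-1}}\Big)^{1/(2t)}.\tag{2}$$

We use two standard restricted models of computation.

A *statistical query* (SQ) estimator (Feldman et al., 2017) adaptively submits functions $g:\mathbb R^{p+1}\to[0,1]$ to an oracle. The oracle $\mathrm{VSTAT}(k)$ may return any number within $k^{-1}\vee\sqrt{\mu(1-\mu)/k}$ of $\mu=E_Pg$. For comparison, sample means over $m$ fully labeled observations answer $p^\ell$ fixed queries with $k\asymp m/(\ell\log p)$.

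A *statistic of degree $D$* (see Kunisky, Wein and Bandeira, 2019) is a polynomial of total degree at most $D$ in $X_1,\dots,X_m$. We allow its coefficients to depend arbitrarily on $Y_1,\dots,Y_m$.

**Theorem 1.** *Fix an even $T\ge2$ and $\gamma\in(0,1/2)$. Let $s\le p^{1/2-\gamma}$, with $p$ sufficiently large in terms of $\gamma$. Suppose that*
$$\Psi:=1\wedge\min_{t=2,4,\dots,T}\Psi_t\;>\;\varepsilon^{1-1/T}\vee\sqrt{s/m}.\tag{3}$$
*Then $\mathcal P_\varepsilon$ contains a pair $(P_\emptyset,0)$ and pairs $(P_S,\theta_S)$, indexed by the $s$-subsets $S$ of $\{1,\dots,p\}$, with $\|\theta_S\|_2\ge 2c_T\sigma\Psi$ and the following properties. Here $c_T>0$ depends only on $T$.*

*(a) Consider any SQ estimator making at most $p^{\gamma\ell}/16$ queries to $\mathrm{VSTAT}(m/(4\ell))$. For one of these pairs and some valid oracle, its error is at least $c_T\sigma\Psi$ with probability at least $1/3$.*

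*(b) Every statistic $g\in L_2(P_\emptyset^m)$ of degree at most $\gamma\ell\log p$ satisfies*
$$\Big|\tbinom ps^{-1}\sum_SE_{P_S^m}\,g-E_{P_\emptyset^m}\,g\Big|\le2p^{-\gamma/2}\,\mathrm{Var}_{P_\emptyset^m}(g)^{1/2}.$$

*If $T=2$, the clean design is $N(0,I_p)$ in all of these pairs. For any $T$, the clean noise can be taken to be Gaussian if $c_T\sigma\Psi$ is replaced by $c_T\sigma\Psi/\sqrt{\log(1/\varepsilon)}$.*

An estimator with error below $c_T\sigma\Psi$ would distinguish $P_\emptyset$ from every $P_S$. Part (b) says that no low-degree statistic separates them in mean by a non-negligible fraction of its null standard deviation.

**Remark 1.** Condition (3) excludes only cases with little or no computational gap. If $\Psi\le\sqrt{s/m}$, then $\Psi$ is below the minimax rate. If $\Psi=\varepsilon^{1-1/T}$, it exceeds the minimax rate by at most the factor $\varepsilon^{-1/T}$.

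## 3 Nearly Optimal Semi-Supervised Estimator

### 3.1 Motivation and the key step

The Huber loss bounds the influence of an outcome, so an outlier can do harm only through a large value of $|v^TX_i|$ in a nearly sparse direction $v$. Put
$$A=4\sqrt s,\qquad\mathcal V=\{v:\|v\|_2\le1,\ \|v\|_1\le A\}.$$
Filtering methods look for weights $w_i$ under which the $t$-th moment of $v^TX_i$ is bounded on $\mathcal V$. Certifying this bound is what requires $s^t$ observations, and it involves no outcomes. We therefore compute the weights on the pooled sample.

The moment bound does not pass to the labeled subsample. Even for clean Gaussian data, one labeled point contributes order $s^{t/2}/n$ in its own worst direction. The key step is to retain only a consequence of the bound, namely control of
$$\sup_{v\in\mathcal V}\frac1m\sum_{i=1}^mw_i\,(|v^TX_i|-R)_+\tag{4}$$
at a suitable level $R$. The summands in (4) are Lipschitz in $v^TX_i$, so a random subsample of size about $s\log p$ inherits the control. The Huber estimator needs nothing more.

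To use extra computation, we check clipped moments over all tuples of $\ell$-sparse lattice directions. Randomized rounding then transfers these checks to every $v\in\mathcal V$. The rounding is a stratified form of Maurey's empirical method. Searching over small supports to certify a property of larger ones is the approach of Ding et al. (2021) to the restricted isometry property.

### 3.2 Computation of the weights

Choose an even $t\ge2$ and an integer $1\le\ell\le s$. Let $C_1$ be large, and let $C_2$ be large in terms of $C_1$. Set $M=C_1\sqrt L$, $B=C_2L\sqrt{s/\ell}$ and
$$\mathcal N=\big\{u\in(A/\ell)\mathbb Z^p:\ \|u\|_1\le A,\ \|u\|_2\le9\sqrt{s/\ell}\big\},$$
so that $|\mathcal N|\le(2p+1)^\ell$.

Pass the $m$ covariate vectors to a solver in uniformly random order, without indicating which are labeled. The solver finds $w\in[0,1]^m$ and a $t$-linear form $F$ on $\mathbb R^p$ that satisfy the following constraints.

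- **(C1)** $\frac1m\sum_i(1-w_i)\le C_1\varepsilon$; $\ w_i=0$ if $\|X_i\|_\infty>M$; and $\frac1m\sum_iw_iX_{ij}^2\le C_1$ for all $j$.
- **(C2)** $\frac1m\sum_iw_i(|u^TX_i|-B/2)_+\le C_1\delta_m$ for all $u\in\mathcal N$.
- **(C3)** For all $u_1,\dots,u_t\in\mathcal N$,
$$\frac1m\sum_iw_i\prod_{k=1}^t\psi_B(u_k^TX_i)\le F(u_1,\dots,u_t)+C_1B^t\sqrt{\frac{t\ell\log p}{m}}.$$
- **(C4)** The polynomial $v\mapsto(C_1t)^{t/2}\|v\|_2^t-F(v,\dots,v)$ is a sum of squares.

If there is no solution, take all weights equal to one. The estimator is
$$\hat\theta_{SL}\in\arg\min_\theta\ \frac1n\sum_{i=1}^nw_iH_\tau(Y_i-X_i^T\theta)+\lambda\|\theta\|_1.\tag{5}$$

Constraints (C1)–(C3) are linear in $(w,F)$, and (C4) is a semidefinite constraint of size $p^{O(t)}$. With the usual convention of ignoring numerical precision in convex programs, the running time is $(mp^{t\ell})^{O(1)}$.

### 3.3 Theoretical property of the proposed estimator

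**Theorem 2.** *Let $n\ge L^2$ and $t\le L$, and define*
$$r=\sqrt{\frac{s\log p}{n}}+\varepsilon^{1-1/t}\Big\{\sqrt t+L^{5/4}\Big(\frac{s^t}{m\,\ell^{\,t-1}}\Big)^{1/(2t)}\Big\}.\tag{6}$$
*There are constants $c,C_3,C_4,C_*$, not depending on $t$ or $\ell$, for which the following holds. If $r\le c$, $\tau=C_3\sigma$ and $\lambda=C_4\sigma r/\sqrt s$, then for every $(P,\theta^*)\in\mathcal P_\varepsilon$, with probability at least $1-\alpha$,*
$$\|\hat\theta_{SL}-\theta^*\|_2\le C_*\sigma r,\qquad\|\hat\theta_{SL}-\theta^*\|_1\le4C_*\sigma\sqrt s\,r.$$

Suppose that the hypotheses of both theorems hold and that we use the best $t\le T$. The first term of (6) is then necessary by Proposition 1. The second matches Theorem 1 up to a factor $C_TL^{5/4}$. The resulting saving in labels can be any fixed power of $s$.

**Corollary 1.** *Fix an even $t\ge4$ and $\gamma\in(0,1/2)$. Let $\varepsilon$ be sufficiently small, $p$ sufficiently large and $s\le p^{1/2-\gamma}$. Suppose that*
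$$\varepsilon^{-2}s\log p\ \le\ n\ \le\ \varepsilon^{2t}s^t/\ell^{\,t-1}.$$

*(i) If $N=0$, the lower bounds of Theorem 1 hold at error level $c_t\sigma\varepsilon^{1-1/(t-2)}$.*

*(ii) If $N\ge s^tL^{3t}$ and $n\ge L^2$, a polynomial-time estimator has error at most $C\sqrt t\,\sigma\varepsilon^{1-1/t}$ with probability at least $1-\alpha$.*

*Proof.* In (i), $\Psi_t\ge1$. Taking $T=t$ gives $\Psi\ge\varepsilon^{1-1/(t-2)}$, and (3) holds because $\sqrt{s/n}\le\varepsilon$. Part (ii) is Theorem 2 with $\ell=1$. ∎

**Remark 2** (An example). Let $p=s^3$, $n\asymp s^{4/3}$ and $\varepsilon=s^{-1/4}$. Without unlabeled data, Theorem 1 with $T=2$ and $\ell\asymp s^{1/6}$ shows that SQ estimators with $\exp(cs^{1/6})$ queries are not even consistent. With $N=s^4$, Theorem 2 with $t=4$ and $\ell=1$ gives the minimax rate $\sigma\sqrt{s\log p/n}$ in polynomial time, with no logarithmic loss.

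**Remark 3** (Comparison with Deng et al., 2020). Their rate also has a noise term in $n$ and a misspecification term in $n+N$. They achieve this by imputing outcomes, whereas (5) imputes nothing. Our upper bound also tolerates a nonlinear clean population. Its proof uses (A2) only through sparsity, $E\xi^2\le\sigma^2$ and $E\{X\psi_\tau(\xi)\}=0$. It therefore applies to any $s$-sparse minimizer $\theta^*$ of the Huber risk under $P_0$ whose mean squared residual is at most $\sigma^2$.

**Remark 4** (Comparison with Liu and Novikov, 2024). For error $\varepsilon^{1-1/t}$, their general result uses order $s^t\log p/\varepsilon^{t-1}$ labeled observations. Corollary 1(ii) uses $s\log p/\varepsilon^2$ labels for every $t$. They allow heavier-tailed designs and an adaptive adversary, which we do not treat.

## 4 Safe Semi-Supervised Estimator

One might expect a curated unlabeled sample, free of outliers, to be at least as useful as a raw one. Theorem 1 indicates otherwise.

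**Corollary 2.** *Let $s\le p^{1/2-\gamma}$ with $p$ sufficiently large, and let $s<n\le\varepsilon^2s^2/\ell$. Consider an SQ estimator that has unlimited covariates from the clean law $P_0$ and makes at most $p^{\gamma\ell}/16$ queries to $\mathrm{VSTAT}(n/(4\ell))$ for $P$. At some member of $\mathcal P_\varepsilon$ and for some valid oracle, its error is at least $c\sigma$ with probability at least $1/3$.*

*Proof.* Apply Theorem 1 with $T=2$ and $m=n$, so that $\Psi=1$. The clean design is $N(0,I_p)$ under every hypothesis, so the estimator could have simulated the clean covariates itself. ∎

The gain therefore depends on the unlabeled data coming from the contaminated population. We now guard against failure of this assumption. Let $\hat\theta_L$ be the estimator (5) computed with $N=0$, with its own choice of $t$ and $\ell$, and let $r_L$ be the corresponding value of (6). Define $\hat\theta_R$ as the Euclidean projection of $\hat\theta_{SL}$ onto the ball of radius $C_*\sigma r_L$ around $\hat\theta_L$. This plays the role of the refitting step of Deng et al. (2020).

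**Proposition 2.** *Suppose that the hypotheses of Theorem 2 hold for $\hat\theta_L$. For arbitrary unlabeled data, with probability at least $1-\alpha$,*
$$\|\hat\theta_R-\theta^*\|_2\le\|\hat\theta_{SL}-\theta^*\|_2\wedge2C_*\sigma r_L.$$

*Proof.* By Theorem 2, the ball contains $\theta^*$ with probability at least $1-\alpha$. Projection onto a convex set containing $\theta^*$ does not increase the distance to $\theta^*$, and the ball has diameter $2C_*\sigma r_L$. ∎

## Supplementary Materials

### S.1 Preliminary Lemmas

By (A1) and the Paley–Zygmund inequality, every unit vector $v$ satisfies
$$P_0\big(|v^TX|\ge\sqrt{\kappa/2}\big)\ge q_0:=\kappa^2/(64K^4).\tag{S.1}$$

**Lemma S.1** (Theorem 1.6 of Diakonikolas, Hopkins, Pensia and Tiegel, 2024). *There is a universal $C$ such that, under (A1) and for every even $t$, the polynomial $(CK^2t)^{t/2}\|v\|_2^t-E(v^TX)^t$ is a sum of squares in $v$.*

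**Lemma S.2.** *Let $(a_i,Z_i)$, $i\le k$, be i.i.d. in $[0,1]\times\mathbb R^p$, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Assume one of the following:*

*(a) $Z_1$ satisfies the moment bound in (A1);*

*(b) $\max_jE\,a_1Z_{1j}^2\le C_1$, $\ \|a_1Z_1\|_\infty\le M$ and $k\ge L^2$.*

*Then*
$$E\sup_{\|v\|_1\le A}\Big|\frac1k\sum_{i=1}^ka_i\phi(v^TZ_i)-E\,a_1\phi(v^TZ_1)\Big|\le C\delta_k.$$
*In case (a), $C$ depends only on $K$.*

*Proof.* The maps $z\mapsto a_i\phi(z/a_i)$, read as zero when $a_i=0$, are 1-Lipschitz and vanish at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the left side by $4A\,E\|k^{-1}\sum_i\varsigma_ia_iZ_i\|_\infty$, where the $\varsigma_i$ are independent random signs.

In case (a), the sub-Gaussian maximal inequality bounds this expectation by $C\sqrt{\log p/k}$. In case (b), Bernstein's inequality gives $C(\sqrt{\log p/k}+M\log p/k)$, which has the same order because $k\ge L^2$. ∎

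**Lemma S.3.** *For every $v\in\mathcal V$ there is a random $V\in\mathcal N$ with $EV=v$ such that, whenever $\|x\|_\infty\le M$,*
$$|v^Tx|\le|E\psi_B(V^Tx)|+E(|V^Tx|-B/2)_++1.$$

*Proof.* Place consecutive intervals of lengths $|v_1|,\dots,|v_p|$ inside $[0,A]$. Divide $[0,A]$ into $\ell$ cells of length $d=A/\ell$, and draw one uniform point in each cell, independently. Let $\zeta_k=\mathrm{sgn}(v_j)e_j$ if the $k$-th point falls in the $j$-th interval, and $\zeta_k=0$ if it falls in none. Put $V=d\sum_k\zeta_k$.

Then $EV=v$ and $\|V\|_1\le A$. The $j$-th interval meets at most $|v_j|/d+2$ cells, so $|V_j|\le|v_j|+2d$. Since $V$ is $\ell$-sparse, $\|V\|_2\le1+2d\sqrt\ell\le9\sqrt{s/\ell}$. Hence $V\in\mathcal N$.

Let $W=V^Tx-v^Tx$ and $\omega=4M\sqrt{s/\ell}$. Hoeffding's inequality gives $P(\pm W>z)\le e^{-z^2/(2\omega^2)}$. Therefore
$$E(\pm W-B/2)_+\le2\omega e^{-B^2/(8\omega^2)}\le1$$
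for $C_2$ large, because $\omega\le4C_1pm$ and $B^2/\omega^2=C_2^2L/(16C_1^2)$.

By symmetry, assume $v^Tx\ge0$, and put $z=v^Tx\wedge(B/2)$. The function $\psi_B$ is nondecreasing and satisfies $\psi_B(y)\ge y-(y-B)_+$. Thus
$$E\psi_B(V^Tx)\ge E\psi_B(z+W)\ge z-E(W-B/2)_+\ge z-1.$$
Finally, $v^Tx-z=(|v^Tx|-B/2)_+\le E(|V^Tx|-B/2)_+$ by Jensen's inequality. ∎

The next lemma matches moments conditionally on the outcome, a device due to Diakonikolas, Kong and Stewart (2019). We use a noise density with Lipschitz logarithm, which makes the required correction uniform in $y$ at every order.

**Lemma S.4.** *For each even $t\ge2$ there are $c_t,C_t>0$, depending only on $t$, with the following property. Let $R\ge1$ and $\varepsilon_0>0$ satisfy $\varepsilon_0(R\vee R^{t-2})\le c_t$. Let $f$ be a positive density whose logarithm is $\nu$-Lipschitz, and put $\beta=c_t\varepsilon_0R/\nu$. Then there are an even density $a$ and a random pair $(U,Y)$ such that:*

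*(i) $\varphi/2\le a\le3\varphi/2$, and $a=\varphi$ if $t=2$;*

*(ii) $(U,Y)$ has a density that is at least $(1-\varepsilon_0)a(u)f(y-\beta u)$, and $Y$ has density $G(y)=\int a(u)f(y-\beta u)\,du$;*

*(iii) with $\mu_j(y)=E\{h_j(U)\mid Y=y\}$, for all $0\le\rho\le1$,*
$$\chi(\rho):=\sum_{j\ge1}\rho^jE\mu_j(Y)^2\le C_t\,\varepsilon_0^2(R^2\rho)^te^{R^2\rho}.$$

*Proof.* In this proof, $C$ depends only on $t$, and $c_t$ is small. The Gram matrix of $1,u,\dots,u^{t-1}$ on $[-1,1]$ is invertible. Hence, for any $z_0,\dots,z_{t-1}$, there is a unique polynomial $\pi$ of degree less than $t$ with $\int_{-1}^1u^j\pi=z_j$ for $0\le j<t$. It satisfies $\sup_{[-1,1]}|\pi|\le C\max_j|z_j|$, and it is even if $z_j=0$ for all odd $j$.

*Matching the marginal moments.* Let $b$ be the uniform density on $[-R,R]$. Take $a=\varphi+\pi1_{[-1,1]}$, where $\pi$ corresponds to
$$z_j=\frac{\varepsilon_0}{1-\varepsilon_0}\int u^j(\varphi-b).$$
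These numbers vanish for $j=0$ and for odd $j$, and they are at most $C\varepsilon_0R^{t-2}$ in absolute value. This proves (i). By construction, $(1-\varepsilon_0)a+\varepsilon_0b$ has the same moments as $\varphi$ up to order $t-1$.

*Matching the conditional moments.* Put $a_y(u)=a(u)f(y-\beta u)/G(y)$. Since $\nu\beta\le1$,
$$|f(y-\beta u)/f(y)-1|\le\nu\beta e^{|u|}.$$
It follows that $|G(y)/f(y)-1|\le C\nu\beta$, and then that
$$|a_y(u)-a(u)|\le C\nu\beta\,e^{|u|}\varphi(u)\quad\text{for all }u,y.\tag{S.2}$$
Let $\pi_y$ correspond to
$$z_j=-\frac{1-\varepsilon_0}{\varepsilon_0R^j}\int u^j(a_y-a).$$
Here $z_0=0$, and $|z_j|\le C\nu\beta/(\varepsilon_0R)=Cc_t$ for $j\ge1$. Hence $|\pi_y|\le1/2$ on $[-1,1]$, and
$$b_y(u)=R^{-1}\{1/2+\pi_y(u/R)\}1_{\{|u|\le R\}}$$
is a density bounded by one.

Draw $Y$ from $G$, and then draw $U$ from $(1-\varepsilon_0)a_Y+\varepsilon_0b_Y$. This gives (ii). The conditional moments of $U$ are those of $\varphi$ up to order $t-1$, so $\mu_j\equiv0$ for $1\le j<t$.

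*Bounding the remaining coefficients.* By Parseval's identity and (S.2),
$$\sum_{j\ge t}\rho^j\Big(\int h_ja_y\Big)^2\le\rho^t\int\frac{(a_y-\varphi)^2}{\varphi}\le C\rho^t\varepsilon_0^2R^{2t}.$$
Next let $D(\rho)=\sum_{j\ge0}\rho^j(\int h_jb_y)^2$. Mehler's formula states that
$$\sum_j\rho^jh_j(u)^2=(1-\rho^2)^{-1/2}e^{\rho u^2/(1+\rho)}.$$
With Jensen's inequality, it gives $D(\rho)\le3e^{R^2\rho}$ for $\rho\le1/2$. For $\rho>1/2$, the same bound follows from $D(\rho)\le\int b_y^2/\varphi\le\sqrt{2\pi}\,e^{R^2/2}$.

If $\rho<R^{-2}$, the terms of $D(\rho)$ with $j\ge t$ sum to at most $(R^2\rho)^tD(R^{-2})$. Otherwise they sum to at most $(R^2\rho)^tD(\rho)$. In both cases the sum is at most $C(R^2\rho)^te^{R^2\rho}$. Since $b_y$ has weight $\varepsilon_0$, (iii) follows. ∎

### S.2 Proof of Proposition 1

*Lower bound.* Take $X\sim N(0,I_p)$ and $\xi\sim N(0,\sigma^2)$. Without contamination, the unlabeled data have a fixed law, and the divergence between two parameters is $n\|\theta-\theta'\|_2^2/(2\sigma^2)$. The standard Fano argument over a sparse packing gives the first term of $r_0$ (see Verzelen, 2012).

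For the second term we follow Chen, Gao and Ren (2018). By Pinsker's inequality, the laws with parameters $0$ and $\sigma\varepsilon e_1$ are within total variation $\varepsilon/2$. The normalized maximum of their densities is at least $1-\varepsilon$ times each of them. One law $P$ is thus compatible with both parameters.

*Upper bound.* Replace disjoint pairs of labeled observations by their differences. The contamination is now at most $2\varepsilon$, and the clean noise $\tilde\xi$ is symmetric with variance at most $2\sigma^2$. For $s$-sparse $\theta$ and $2s$-sparse $v$, let $D_n(\theta,v)$ be the sample mean of
$$\mathrm{sgn}(v^TX)\,\psi_{4\sigma}(Y-X^T\theta),$$
and let $D(\theta,v)$ be its mean under the clean law.

We have $\psi_b(z)=\frac12\int_{-b}^b\mathrm{sgn}(z-u)\,du$, and sparse halfspaces have VC dimension $O(s\log(ep/s))$. The VC inequality and the bound on the contamination give $\sup|D_n-D|\le C\sigma r_0$ with probability at least $1-\alpha$.

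Let $\hat\theta$ minimize $\sup_vD_n(\theta,v)$ to within $\sigma r_0$, and put $\Delta=\theta^*-\hat\theta$. Since $D(\theta^*,\cdot)=0$, we obtain $D(\hat\theta,\Delta)\le C\sigma r_0$.

The function $z\mapsto E\psi_{4\sigma}(\tilde\xi+z)$ is odd. It is at least $(z\wedge2\sigma)/2$ for $z\ge0$, because $P(|\tilde\xi|\le2\sigma)\ge1/2$. Applying (S.1) to the differenced design, with $2K$ in place of $K$, gives $D(\hat\theta,\Delta)\ge c(\|\Delta\|_2\wedge\sigma)$. Since $r_0$ is small, $\|\Delta\|_2\le C\sigma r_0$. ∎

### S.3 Proof of Theorem 1

By scaling $Y$, we may assume $\sigma=2$.

**Step 1: choice of the order.** Put $R=\Psi/\varepsilon$. By (3), $\varepsilon R^T>1$, so $R>1$. Let $t\le T$ be the smallest positive even integer with $\varepsilon R^t>1$. Then $\varepsilon R^{t-2}\le1$, and also $\varepsilon R\le1$. Since $\varepsilon^{1-1/t}<\Psi\le\Psi_t$, definition (2) gives the first inequality in
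$$\varepsilon^2(R^2\ell/s)^t\le\ell/m,\qquad R^2\ell/s\le1.\tag{S.3}$$
If the second failed, the first would imply $\varepsilon^2R^2\le s/m$, contrary to (3).

**Step 2: the hypotheses.** Apply Lemma S.4 with $\varepsilon_0=c'\varepsilon$, where $c'\le1/2$ is small in terms of $T$, and with $f(z)=e^{-|z|}/2$, so that $\nu=1$. We hide $U$ in a sparse direction, as in Diakonikolas, Kane and Stewart (2017). Let $v_S=1_S/\sqrt s$, and let $P_S$ be the law of $(X,Y)$ with
$$X=Uv_S+(I_p-v_Sv_S^T)Z,$$
where $Z\sim N(0,I_p)$ is independent of $(U,Y)$. Let $P_\emptyset=N(0,I_p)\otimes G$.

By Lemma S.4(ii), $P_S$ is an $\varepsilon_0$-contamination of a linear model with coefficient $\theta_S=\beta v_S$ and noise density $f$. The clean design is symmetric, with density between $1/2$ and $3/2$ times that of $N(0,I_p)$. It therefore satisfies (A1), and it is exactly $N(0,I_p)$ if $t=2$. The density $G$ has mean zero and variance at most $4$, so $(P_\emptyset,0)\in\mathcal P_\varepsilon$. Finally, $\|\theta_S\|_2=c_tc'\Psi/\nu$.

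For Gaussian noise, use instead $f(z)=(1-\varepsilon_0)\varphi(z)+\varepsilon_0e^{-|z|}/2$. Then
$$|(\log f)'(z)|\le1+|z|\big(1\wedge\varepsilon_0^{-1}e^{|z|-z^2/2}\big)\le\nu:=C\sqrt{\log(1/\varepsilon_0)},$$
and $P_S$ is a $2\varepsilon_0$-contamination of a model with Gaussian noise. The same is true of $P_\emptyset$. Indeed, $\int a(u)\varphi(y-\beta u)\,du$ is a Gaussian density if $t=2$. If $t\ge4$, it is at least $e^{-\beta^2}\varphi(y)$ by Jensen's inequality, and $\beta^2\le\varepsilon_0^2R^2\le\varepsilon_0$.

**Step 3: correlations.** The likelihood ratio is
$$\Lambda_S=\frac{dP_S}{dP_\emptyset}=\sum_{j\ge0}\mu_j(Y)h_j(v_S^TX).$$
With $J=|S\cap S'|$, Hermite orthogonality gives $E_\emptyset\Lambda_S\Lambda_{S'}=1+\chi(J/s)$. Put $x=J/\ell$. By Lemma S.4(iii), (S.3) and $x^{t-1}\le(t-1)!\,e^x$,
$$\chi(J/s)\le C_tc'^2\,\frac\ell m\,x^te^x\le\frac Jm\,e^{2J/\ell-2}\tag{S.4}$$
once $c'$ is small enough.

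For fixed $S$ and uniform $S'$, we have $E\binom Jk=\binom sk^2/\binom pk\le(s^2/p)^k/k!$. Hence, for $z\ge1$,
$$Ez^J\le\exp(zs^2/p)\le\exp(zp^{-2\gamma}).\tag{S.5}$$

**Step 4: proof of (a).** Fix a query $g$, and put $z=\sqrt{2\ell/m}$. Let $\mathcal A$ be the collection of $S$ for which
$$E_Sg-E_\emptyset g>z\,\mathrm{Var}_\emptyset(g)^{1/2}.$$
Suppose that $\mathcal A$ contains a fraction $\pi>0$ of all supports. By Cauchy–Schwarz, (S.4) and (S.5),
$$\frac{2\ell}m<E\{\chi(J/s)\mid S,S'\in\mathcal A\}\le\frac\ell m+\frac{E(e^{3J}1_{\{J>\ell\}})}{m\pi}\le\frac\ell m+\frac{p^{-\gamma\ell}\exp(e^3p^{-\gamma})}{m\pi}.$$
Thus $\pi\le2p^{-\gamma\ell}$ for large $p$. Apply the same argument to $1-g$. For all but a fraction $4p^{-\gamma\ell}$ of supports, $d=|E_Sg-E_\emptyset g|$ then satisfies $d^2\le z^2\mathrm{Var}_\emptyset(g)$.

With $\mu=E_Sg$, we have $\mathrm{Var}_\emptyset(g)\le\mu(1-\mu)+d$. Therefore $d\le2z^2\vee\sqrt{2z^2\mu(1-\mu)}$. In other words, $E_\emptyset g$ is a valid answer of $\mathrm{VSTAT}(m/(4\ell))$ under $P_S$.

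Let each oracle answer $E_\emptyset g$ whenever this is valid, and the true mean otherwise. Take a union bound over the queries made under $P_\emptyset$. With probability at least $3/4$, over uniform $S$ and the estimator's own randomness, the output is the same under $P_\emptyset$ and $P_S$. That output is at distance at least $\beta/2$ from $0$ or from $\theta_S$. One of the hypotheses therefore has failure probability at least $3/8$.

**Step 5: proof of (b).** Let $D=\lfloor\gamma\ell\log p\rfloor$, and let $\Pi$ be the degree-$D$ Taylor polynomial of $(1+\chi)^m$. Its coefficients are nonnegative. Projecting $\prod_i\Lambda_S(X_i,Y_i)$ onto the statistics of degree $D$ retains the terms whose Hermite degrees sum to at most $D$. The projection of the averaged likelihood ratio thus has squared norm $E\,\Pi(J/s)$.

If $J\le\ell$, then (S.4) gives $\Pi(J/s)\le e^J$. If $J>\ell$, then
$$\Pi(J/s)\le(J/\ell)^D\,\Pi(\ell/s)\le e^{DJ/\ell+\ell}\le(ep^\gamma)^J.$$
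By (S.5), $E\,\Pi(J/s)-1\le\exp(ep^{-\gamma})-1\le4p^{-\gamma}$ for large $p$. Cauchy–Schwarz completes the proof. ∎

### S.4 Proof of Theorem 2

Draw $(X_i^0,Y_i^0)$, $i\le m$, i.i.d. from $P_0$, with residuals $\xi_i$. Independently, place each index in a set $O$ with probability $\varepsilon$. We may assume that $(X_i,Y_i)=(X_i^0,Y_i^0)$ for $i\notin O$, and that the other observations are drawn from $Q$.

The proof uses fewer than twenty events. We say that an event is *likely* if its probability is at least $1-\alpha/20$. The constant $c$ in $r\le c$ is chosen last. Since $r\ge n^{-1/2}$, we may assume that $n$ exceeds any constant fixed earlier.

**Step 1: the constraints are feasible.** Take
$$w_i=1_{\{i\notin O\}},\qquad F(u_1,\dots,u_t)=(1-\varepsilon)E\prod_ku_k^TX^0.$$
For $C_1$ large, (C4) follows from Lemma S.1. The three parts of (C1) are likely by Markov's inequality, the sub-Gaussian tail bound and Bernstein's inequality, respectively. The last uses $m\ge\log p$.

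For $u\in\mathcal N$ and $1\le k\le t$, apply (A1) with $q=2L$ to obtain
$$E\,|u^TX^0|^k1_{\{|u^TX^0|>B/2\}}\le B^k\Big(\frac{18K\sqrt{2Ls/\ell}}{B}\Big)^{2L}\le\frac{B^k}{(pm)^2}.\tag{S.6}$$
With $k=1$, this gives $E(|u^TX^0|-B/2)_+\le\delta_m$. Lemma S.2(a) and Markov's inequality now show that (C2) is likely.

With $k=t$, (S.6) shows that the mean of the left side of (C3) differs from $F(u_1,\dots,u_t)$ by at most $tB^t/(pm)^2\le B^t/\sqrt m$. The summands are i.i.d. and bounded by $B^t$. Hoeffding's inequality and a union bound over $(2p+1)^{t\ell}$ tuples show that (C3) is likely.

From now on, $(w,F)$ denotes the feasible point returned by the solver.

**Step 2: a tail bound on the pool.** Define
$$\Gamma^t=(C_1t)^{t/2}+C_1B^t\sqrt{t\ell\log p/m},\qquad R=1+\Gamma\varepsilon^{-1/t}.$$
Substituting the value of $B$ gives $\varepsilon R+\delta_n\le Cr$.

Fix $v\in\mathcal V$, take $V$ from Lemma S.3, and put $g_i=E_V\psi_B(V^TX_i)$. Apply (C3) to $t$ independent copies of $V$ and take expectations. Since $F$ is multilinear, (C4) yields
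$$\frac1m\sum_iw_ig_i^t\le\Gamma^t.$$
If $w_i>0$, then $\|X_i\|_\infty\le M$. Since $t$ is even, Lemma S.3 gives
$$(|v^TX_i|-R)_+\le\frac{g_i^t}{(R-1)^{t-1}}+E_V(|V^TX_i|-B/2)_+.$$
Multiply by $w_i$, average over $i$, and use (C2):
$$\sup_{v\in\mathcal V}\frac1m\sum_{i=1}^mw_i(|v^TX_i|-R)_+\le\varepsilon R+C_1\delta_m.\tag{S.7}$$

**Step 3: passing to the labeled sample.** Condition on the shuffled array given to the solver and on its output. The rows are i.i.d., so the labeled rows occupy a uniformly random $n$-subset $I$ of the array. For $z\in\mathbb R^m$, define the convex function
$$\Xi(z)=\sup_{v\in\mathcal V}\frac1n\sum_{i=1}^mz_iw_i(|v^TX_i|-R)_+.$$

We use Hoeffding's (1963) comparison with sampling with replacement. Let $z$ be the count vector of $n$ independent uniform draws from the array, and complete its support at random to an $n$-subset $I$. By symmetry, $I$ is uniform and $E(z\mid I)=1_I$. Hence $E\,\Xi(1_I)\le E\,\Xi(z)$.

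By (C1), Lemma S.2(b) applies to these independent draws. With (S.7), it gives $E\,\Xi(z)\le Cr$. Also, $E\,n^{-1}\sum_{i\in I}(1-w_i)\le C_1\varepsilon$. By Markov's inequality, the following events are likely, in the original indexing:
$$\sup_{v\in\mathcal V}\frac1n\sum_{i\le n}w_i(|v^TX_i|-R)_+\le Cr,\qquad\frac1n\sum_{i\le n}\big(1-w_i+2\cdot1_{\{i\in O\}}\big)\le C\varepsilon.\tag{S.8}$$

For the clean sample, $E(|v^TX^0|-R)_+\le(K\sqrt t)^t/R^{t-1}\le\varepsilon R$ on $\mathcal V$. By Lemma S.2(a), it is likely that
$$\sup_{v\in\mathcal V}\frac1n\sum_{i\le n}(|v^TX_i^0|-R)_+\le Cr.\tag{S.9}$$

**Step 4: comparison with the clean score.** Let $\mathcal L(\theta)$ be the weighted Huber loss in (5), and let $\mathcal L^0(\theta)=n^{-1}\sum_{i\le n}H_\tau(Y_i^0-X_i^{0T}\theta)$. Since $|\psi_\tau|\le\tau$, for all $\theta$ and all $v\in\mathcal V$,
$$\begin{aligned}|v^T\{\nabla\mathcal L(\theta)-\nabla\mathcal L^0(\theta)\}|&\le\frac\tau n\sum_{i\le n}\Big\{1_{\{i\in O\}}w_i|v^TX_i|+\big(1-w_i+1_{\{i\in O\}}\big)\wedge1\cdot|v^TX_i^0|\Big\}\\&\le C\tau r.\end{aligned}\tag{S.10}$$
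Here the coefficient of $|v^TX_i^0|$ is the minimum of $1-w_i+1_{\{i\in O\}}$ and $1$. The last step uses $|z|\le R+(|z|-R)_+$, (S.8) and (S.9).

The coordinates of $X^0\psi_\tau(\xi)$ are centered and sub-Gaussian with scale $C\tau$. It is therefore likely that
$$\sup_{v\in\mathcal V}|v^T\nabla\mathcal L^0(\theta^*)|\le A\|\nabla\mathcal L^0(\theta^*)\|_\infty\le C\tau\delta_n.\tag{S.11}$$

**Step 5: curvature.** Take $\tau=\sigma\sqrt{8/q_0}$, so that $P(|\xi|>\tau/2)\le q_0/2$. For $0<\rho\le\tau/2$,
$$D(\rho,v):=v^T\{\nabla\mathcal L^0(\theta^*+\rho v)-\nabla\mathcal L^0(\theta^*)\}\ge\frac\rho n\sum_{i\le n}1_{\{|\xi_i|\le\tau/2\}}\{(v^TX_i^0)^2\wedge1\}.$$
For a unit vector $v$, each summand has mean at least $\kappa q_0/4$ by (S.1). Apply Lemma S.2(a) with $a_i=1_{\{|\xi_i|\le\tau/2\}}$ and $\phi(z)=(z^2\wedge1)/2$. Since $\delta_n\le c$, it is likely that
$$D(\rho,v)\ge c_0\rho,\qquad c_0=\kappa q_0/8,\tag{S.12}$$
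for all $0<\rho\le\tau/2$ and all $v\in\mathcal V$ with $\|v\|_2=1$.

**Step 6: conclusion.** Choose $C_4$ so that $\lambda\sqrt s$ exceeds the sum of the bounds in (S.10) and (S.11). Suppose that $\Delta=\hat\theta_{SL}-\theta^*\ne0$, and set
$$\rho_1=\|\Delta\|_2\vee(\|\Delta\|_1/A),\qquad v=\Delta/\rho_1\in\mathcal V,\qquad\rho=\rho_1\wedge(\tau/2).$$
Convexity, the optimality condition for (5) and the sparsity of $\theta^*$ give
$$v^T\nabla\mathcal L(\theta^*+\rho v)\le v^T\nabla\mathcal L(\hat\theta_{SL})\le\frac\lambda{\rho_1}\big(\|\theta^*\|_1-\|\hat\theta_{SL}\|_1\big)\le\lambda\big(2\sqrt s-\|v\|_1\big).$$
Combining this with (S.10) and (S.11),
$$0\le D(\rho,v)\le\lambda\big(3\sqrt s-\|v\|_1\big).$$
Thus $\|v\|_1\le3\sqrt s<A$, which forces $\|v\|_2=1$. By (S.12), $\rho\le3C_4\sigma r/c_0$. This is less than $\tau/2$ when $r\le c$, so $\rho_1=\rho$. Both bounds follow with $C_*=3C_4/c_0$. ∎

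### S.5 Discussion

In this model, labels pay for the noise, while contamination can be paid for with either unlabeled data or running time. Three limitations remain. The lower bounds concern restricted models of computation and require $s\le p^{1/2-\gamma}$. The tuning uses known values of $s,\sigma,\varepsilon,K$ and $\kappa$. Finally, the semidefinite program is large even for $t=4$ and $\ell=1$, and we have not evaluated it numerically. A faster method for finding weights that satisfy (C1) and (S.7) could replace it without changing Steps 3–6.
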